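# Learning Coefficients of the Maximum Likelihood Method in High-Dimensional Normal Mixtures and Polynomial Networks

Claude

*Autonomous unpublished manuscript*

**Key Words:** Singular learning machines, maximum likelihood, normal mixtures, generalization error, spherical spin glass

## Abstract

In a singular learning machine, the generalization and training errors of the maximum likelihood method are, under suitable conditions, $\mu/n$ and $-\mu/n$. The value of $\mu$ is known in very few cases. This paper determines its leading term in two families of machines, when the sample size $n$ and then the dimension $N$ tend to infinity. If $H_0$ units are necessary and $h$ units are redundant, then
$$2\mu=H_0N+(\beta(k)+o(1))\,hN,\qquad \beta(k)=\inf_{z>0}\Big(1+\frac kz\Big)\log(1+z).$$
The first family consists of normal mixtures with identity covariance and means in a fixed ball. The true mixture is fixed, with interior means, $h\to\infty$, $h=o(N)$, and $k>2$ is explicit. The second consists of polynomial networks of degree $k$ and any fixed depth, with Gaussian inputs and noise, whose first layer is narrow and holds most of the parameters. For these networks the formula is always an upper bound, and it is attained if the redundant units can produce the Hermite polynomial of degree $k$. For the mixtures, it follows that AIC selects the redundant model with probability tending to one.

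## 1 Introduction

Normal mixtures and layered neural networks are singular learning machines. When such a machine has more units than the true distribution needs, its Fisher information matrix is degenerate. The equality $\mu=d/2$ between the learning coefficient and half the number of parameters, on which AIC rests, is then lost.

Watanabe (2004) showed by resolution of singularities that the symmetry of the two errors survives. He expressed $\mu$ through the maximum of a Gaussian process, and remarked that it has no simple expression in general. The size of $\mu$, however, is what model selection needs. It is also needed to say how much worse the maximum likelihood method is than Bayes estimation.

The coefficient has been calculated for linear networks (Fukumizu, 1999) and studied in simple models such as the cone model (Amari, Park, & Ozeki, 2002). For mixtures, the problem goes back to Hartigan (1985). The limit of the likelihood ratio is known as a supremum over a cone (Dacunha-Castelle & Gassiat, 1997; Liu & Shao, 2003), and its entropy was bounded by Gassiat and van Handel (2014). These results do not give its value.

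In this paper we show that the value becomes simple in high dimension. In the machines treated here, a necessary parameter contributes $1/2$ to $\mu$ and a redundant one contributes $\beta(k)/2$. For an integer $k$, the number $\sqrt{\beta(k)}$ is the known ground state energy of the spherical $k$-spin glass (Auffinger, Ben Arous, & Černý, 2013; Chen & Sen, 2017).

That theory describes a single unit. The difficulty is that many redundant units may cooperate. In a mixture, we show that positivity of the weights prevents cooperation and forces the redundant means to lie directly above the true ones. In a network, units can collide and cancel one another. We treat this by a Kac–Rice inequality on orthonormal frames, uniform in the polynomial and in the number of units.

The Kac–Rice method was applied to rank-one tensor approximation by Dartois and McKenna (2024), and to higher rank, with bounds depending on coherence, by Azaïs, Dalmao, and De Castro (2026). Chen (2026) obtained a variational formula for non-convex spherical vector spin glasses. We do not use it, since we need an explicit value for a growing number of units.

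Section 2 defines the errors and Section 3 states the main theorems. Section 4 studies the tangent cones, and Section 5 the Gaussian processes. The main theorems are proved in Section 6. Sections 7 and 8 contain the discussion and the conclusion.

## 2 Generalization and Training Errors

Let $X_1,\dots,X_n$ be independent samples from $q(x)=p(x|w_0)$, and let the parameter set $W$ be compact. Put
$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx,\qquad R(w)=\frac1n\sum_{i=1}^n\log\frac{q(X_i)}{p(X_i|w)}.$$
In regression, a sample is a pair of an input and an output. Let $\hat w$ be any measurable minimizer of $R$. The generalization and training errors are $E_g(n)=E[K(\hat w)]$ and $E_t(n)=E[R(\hat w)]$.

**Definition.** The symmetry holds with learning coefficient $\mu$ if $nE_g(n)\to\mu$ and $nE_t(n)\to-\mu$.

The machine is fixed in this limit. We then consider a sequence of machines with $N\to\infty$. For real $k\ge2$, define
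$$\beta(k)=\inf_{z>0}\Big(1+\frac kz\Big)\log(1+z).$$
This function is continuous and strictly increasing. It satisfies $\beta(2)=2$, $\beta(3)\approx2.746$, and $\beta(k)/\log k\to1$.

## 3 Main Theorems

Let $\varphi$ be the standard normal density on $\mathbf R^N$. For normal mixtures we assume the following condition.

**(C.1)** The machine is $p(x|w)=\sum_{i=1}^Ha_i\varphi(x-b_i)$, where $a_i\ge0$, $\sum a_i=1$ and $|b_i|\le A$. The true density is $q(x)=\sum_{j=1}^{H_0}\pi_j\varphi(x-m_j)$, where $\pi_j>0$ and the $m_j\in\mathbf R^J\times\{0\}$ are distinct with $|m_j|<A$. The quantities $A,J,H_0,\pi_j,m_j$ do not depend on $N$.

**Theorem 1** *Assume (C.1), and let $h=H-H_0\ge1$ satisfy $h/N\to0$. Assume either that $h\to\infty$ or that $q=\varphi$. Then the symmetry holds, and*
$$2\mu=H_0N+(\beta(k(r))+o(1))\,hN,$$
*where*
$$r^2=A^2-\min_j|m_j|^2,\qquad k(r)=\frac{r^2(e^{r^2}-1)}{e^{r^2}-1-r^2}.$$

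**Remark.** The number $k(r)$ is the mean of a Poisson variable with parameter $r^2$ conditioned to be at least two. It increases strictly from $k(0)=2$.

For networks we use two conditions. Let $\mathrm{He}_k$ be the Hermite polynomial of degree $k$, normalized to unit variance.

**(C.2)** The input $x\in\mathbf R^N$ is standard normal. The output is $f(x,w)=F(Bx,\theta)$ plus independent standard normal noise. Here $w=(B,\theta)\in\mathbf R^{H\times N}\times\mathbf R^m$ ranges over a compact semialgebraic set $W$ containing $w_0$. The polynomial $F$ has degree at most $k\ge2$ in its first argument. The integer $k$ and a bound on the total degree of $F$ do not depend on $N$.

Let $H_0$ be the least number of linear forms on which $f_0=f(\cdot,w_0)$ depends, and put $h=H-H_0$. After a rotation of the input, $f_0(x)=F_0(P_0x)$, where $P_0$ selects the first $H_0$ coordinates. By minimality, the partial derivatives of $F_0$ are linearly independent.

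**(C.3)** For every $Y\in\mathbf R^{H_0\times N}$, every $a\ge0$ and all orthonormal $v_1,\dots,v_h$, the function
$$F_0((P_0+tY)x)+ta\sum_{i=1}^h\mathrm{He}_k(v_i\cdot x)$$
is realized by a parameter in $W$ for all sufficiently small $t>0$.

**Theorem 2** *Assume (C.2), $h\ge1$ and $H^2+m=o(hN)$. Then the symmetry holds, and*
$$2\mu\le H_0N+(\beta(k)+o(1))\,hN.$$
*If (C.3) also holds, then $2\mu=H_0N+(\beta(k)+o(1))hN$.*

**Example.** In both examples below, the true parameter is an interior point at which the unused units have zero weights.

(1) Let $f=\sum_{i\le H}\phi_i(b_i\cdot x)$, where the $\phi_i$ are trainable polynomials of degree at most $k$. Suppose that the true units are nonlinear and have linearly independent weights. Then (C.3) holds.

(2) Take $\mathcal D$ hidden layers of width $O(H)$, with biases and activation $t^2$, so that $k=2^{\mathcal D}$ and $m=O(H^2)$. Suppose that the true network uses exactly $H_0$ of the $H$ first-layer units and leaves $kh/2$ units unused in each later layer. The squares of the polynomials of degree at most $j$ span the polynomials of degree at most $2j$. By induction, the unused units can compute a small multiple of any polynomial of degree $k/2$ in $(v_i\cdot x)^2$. Hence (C.3) holds. The factor $\beta(2^{\mathcal D})$ grows like $\mathcal D\log2$.

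If $h$ is a fixed positive fraction of $H$, the size condition in these examples is just $H=o(N)$.

## 4 Tangent Cones and Likelihood Function

Let $\mathcal M=\{p(\cdot|w)/q-1\}\subset L^2(q)$ for mixtures, and $\mathcal M=\{f(\cdot,w)-f_0\}\subset L^2(\varphi)$ for networks. The tangent cone $T$ is the set of limits of $t_jg_j$ with $t_j\to\infty$ and $g_j\in\mathcal M$. Let $G$ be the centered Gaussian process with $E[G(g)G(g')]=\langle g,g'\rangle$, and put
$$\Psi=\sup\{G(g)\,;\ g\in T,\ \|g\|\le1\}.$$
In this section $N$ is fixed.

We begin with mixtures. Put $\ell_b=\varphi(\cdot-b)/q$ and $\delta(b)=\min_j|b-m_j|$. The functions $\ell_{m_j}$ and the first derivatives of $\ell_b$ at $b=m_j$ are linearly independent. Let $\bar L$ be their span, $L$ its subspace of functions with mean zero, and $\Pi$ the projection onto $\bar L^\perp$. Let $\mathcal K$ be the closure of the set of functions
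$$\kappa_b=\Pi\ell_b/\delta(b)^2\qquad(|b|\le A,\ \delta(b)>0).$$
The closure adds the functions $\frac12\Pi\partial_\sigma^2\ell_{m_j}$ with $|\sigma|=1$. By Taylor's formula in polar coordinates about each $m_j$, the class $\mathcal K$ is a finite union of Lipschitz families with compact finite-dimensional parameter sets. Its envelope and Lipschitz constants are at most $Ce^{C|x|}$.

**Theorem 3** *Under (C.1), $T=L\oplus T'$, where $T'$ is the set of nonnegative combinations of $h$ elements of $\mathcal K$. Moreover, $\mathrm{dist}(g,t\mathcal M)\to0$ as $t\to\infty$ for every $g\in T$.*

(Proof) Write $b=(u,v)$ and $x=(x',x'')$ in $\mathbf R^J\times\mathbf R^{N-J}$. Gaussian convolution is invertible on polynomials. Hence there are polynomials $Q_1(x')$ and $Q_2(x'')=|x''|^2-(N-J)$ such that
$$\langle Q_1,\ell_b\rangle=\prod_j|u-m_j|^2,\qquad\langle Q_2,\ell_b\rangle=|v|^2.\tag{1}$$
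Both are orthogonal to $\bar L$, and the sum of the two right sides is at least $c\,\delta(b)^2$. Therefore
$$\sum_ia_i\delta(b_i)^2\le C\|p(\cdot|w)/q-1\|.\tag{2}$$

Let $t(p/q-1)\to g$ along a sequence. Passing to a subsequence, assume that all $b_i$ converge, and let $I_j$ be the set of $i$ with $b_i\to m_j$. Put $\alpha_j=\sum_{I_j}a_i$ and $d_j=\sum_{I_j}a_i(b_i-m_j)$. By (2),
$$p/q-1=\sum_j\{(\alpha_j-\pi_j)\ell_{m_j}+d_j\cdot\nabla\ell_{m_j}\}+O(1/t).$$
Thus $\alpha_j-\pi_j$ and $d_j$ are $O(1/t)$, and no $I_j$ is empty.

Along a further subsequence, $t\sum_{I_j}a_i(b_i-m_j)(b_i-m_j)^\top$ converges to a matrix $\Sigma_j\ge0$. Replacing $m_j$ by the barycenter of the cluster does not change this limit, so $\operatorname{rank}\Sigma_j\le|I_j|-1$. The cluster contributes $\frac12\Pi\operatorname{tr}(\Sigma_j\nabla^2\ell_{m_j})$ to $\Pi g$, which is a nonnegative combination of $|I_j|-1$ elements of $\mathcal K$. Each remaining component contributes one element. Hence $\Pi g\in T'$, and $g-\Pi g\in L$ because $g$ has mean zero.

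Conversely, let $l\in L$ and $a_i\ge0$. Then $l+\sum_{i\le h}a_i(\ell_{b_i}-1)$ is the initial velocity of a curve in $\mathcal M$, obtained by moving the true components and adding $h$ new ones. Such functions are dense in $L\oplus T'$. (Q.E.D.)

For networks, write $x=(x',x'')$ with $x'=P_0x$, and put
$$L=\{\nabla F_0(x')\cdot Yx''\,;\ Y\in\mathbf R^{H_0\times(N-H_0)}\}.$$
Its dimension is $H_0(N-H_0)$. Let $\Pi$ be the projection onto $L^\perp$. Denote by $\mathrm{St}(N,h)$ the set of $N\times h$ matrices with orthonormal columns.

**Theorem 4** *Assume (C.2) and $H\le N$. There is a set $\mathcal G$ of unit-norm polynomials of degree at most $k$ on $\mathbf R^H$ with the following properties.*

*(1) For every $g\in T$, $\Pi g$ is a nonnegative multiple of $\tilde g(x',V^\top x'')$ for some $\tilde g\in\mathcal G$ and $V\in\mathrm{St}(N-H_0,h)$.*

*(2) For $0<\epsilon<1$, $\mathcal G$ has an $\epsilon$-net of size at most $(C/\epsilon)^{C(H^2+m)}$, where $C$ depends only on the degree bounds.*

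(Proof) Let $g=\lim t_j(f_j-f_0)$. Each $f_j$ depends only on the projection of $x$ onto an $H$-dimensional subspace $S_j$. We may assume $S_j\to S$. Then $S$ contains the first $H_0$ coordinate axes.

Choose orthogonal matrices $U_j\to I$ with $U_jS=S_j$. Then $g=\lim t_j(f_j\circ U_j-f_0\circ U_j)$, and $f_j\circ U_j$ is a function of the projection $P_Sx$. With $Y_j=P_0U_j(I-P_S)$, Taylor's formula gives
$$f_0(U_jx)=F_0(P_0U_jP_Sx)+\nabla F_0(x')\cdot Y_jx+o(|Y_j|).$$
The middle term belongs to $L$, is orthogonal to all functions of $P_Sx$, and has norm at least $c|Y_j|$. Hence $t_j|Y_j|$ is bounded, and
$$\Pi g=\lim t_j\,\Pi\big[f_j(U_jx)-F_0(P_0U_jP_Sx)\big].$$

Let $y=(x',V^\top x'')$ be orthonormal coordinates on $S$. On polynomials in $y$, the projection $\Pi$ acts by a linear map $\Pi_*$ that does not depend on $V$. We may therefore take for $\mathcal G$ the closure of the normalized nonzero members of the family
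$$\Pi_*[F(B'y,\theta)-F_0(B''y)],\qquad B'\in\mathbf R^{H\times H},\ B''\in\mathbf R^{H_0\times H},\ \theta\in\mathbf R^m.$$
(If the family is zero, any single unit polynomial will do.)

This family is a polynomial of bounded degree in at most $2H^2+m$ parameters. The half-spaces having its members as normals thus form a class of VC dimension $O(H^2+m)$ (Goldberg & Jerrum, 1995). A class of VC dimension $d\ge1$ has $L^1$ covering numbers at most $(C/\epsilon)^{Cd}$ under every probability measure (Haussler, 1995). Under the standard Gaussian measure, the distance between two half-spaces is the angle between their normals divided by $\pi$. This proves the second property. (Q.E.D.)

The next theorem is Watanabe's symmetry, written with the tangent cone. The argument is standard. We include it because mixtures need not satisfy his analyticity condition.

**Theorem 5** *Under (C.1) or (C.2), both $2nK(\hat w)$ and $-2nR(\hat w)$ converge in law to $\Psi^2$. The symmetry holds with $2\mu=E[\Psi^2]$.*

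(Proof) Let $g\in\sqrt n\,\mathcal M$ correspond to $w$, and $\hat g$ to $\hat w$. We first show that $\|\hat g\|$, $nK(\hat w)$ and $nR(\hat w)$ have bounded moments.

For networks, $nK=\|g\|^2/2$ and $nR=\|g\|_n^2/2-G_n(g)$. Here $\|\cdot\|_n$ is the empirical norm and $G_n(g)=n^{-1/2}\sum_i\varepsilon_ig(x_i)$, where the $\varepsilon_i$ are the noises. The space of polynomials is finite-dimensional. Hence $\|\cdot\|_n^2\ge\|\cdot\|^2/2$, except on an event whose probability decreases faster than every power of $n$. Outside this event, $R(\hat w)\le0$ gives $\|\hat g\|\le4\|G_n\|$. On it, we use $\|\hat g\|\le C\sqrt n$. Finally, $0\le-nR(\hat w)\le\|\hat g\|\|G_n\|$.

For mixtures, let $G_n(g)=n^{-1/2}\sum_ig(X_i)$, and let $\mathcal S$ consist of the normalized nonzero elements of $\mathcal M$. By (2), $\mathcal S$ lies in finitely many Lipschitz parametric families whose envelopes have all moments. Hence $\mathcal S$ and $\{s_-^2;s\in\mathcal S\}$ are Donsker classes, and the suprema of their empirical processes have bounded moments (van der Vaart & Wellner, 1996, Sections 2.7 and 2.14). As in Gassiat (2002), the inequality $\log(1+t)\le t-t_-^2/2$ gives
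$$\|\hat g\|\ \inf_{s\in\mathcal S}\frac1n\sum_is_-(X_i)^2\le2\sup_{s\in\mathcal S}|G_n(s)|.$$
Each $s$ has mean zero, variance one and a uniformly bounded third absolute moment, so $\inf E[s_-^2]>0$. The moments of $\|\hat g\|$ are then bounded as before. Also $nK(\hat w)\le\|\hat g\|^2$ and $0\le-nR(\hat w)\le G_n(\hat g)$.

In both cases, uniformly for bounded $\|g\|$,
$$nK=\|g\|^2/2+o(1),\qquad nR=\|g\|^2/2-G_n(g)+o_p(1).$$
For mixtures this follows from Taylor's formula, the envelope, and $|\log(p/q)|\le C(1+|x|)$.

Bounded parts of the sets $\sqrt n\mathcal M$ lie in a fixed compact set. These sets converge to $T$, by Theorem 3 or by the Chernoff regularity of semialgebraic sets (Drton, 2009). Under an almost sure representation of $G_n\to G$, every limit point of $\hat g$ therefore minimizes $\|g\|^2/2-G(g)$ on $T$. Since $T$ is a cone, every minimizer satisfies $\|g\|^2=G(g)=\Psi^2$. The moment bounds give convergence of the expectations. (Q.E.D.)

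## 5 Gaussian Processes on Orthonormal Frames

We use three standard facts (Ledoux & Talagrand, 1991).

- **Concentration.** The supremum of a Gaussian process with variances at most one is sub-Gaussian about its mean, with variance parameter one.
- **Dudley's bound.** If a set has covering numbers at most $(C/t)^d$ and its elements have norm at most $C\epsilon$, with $\epsilon\le1/2$, then $E\sup|G|\le C'\epsilon\sqrt{d\log(1/\epsilon)}$.
- **Chevet's inequality.** The expected supremum of $G(f\otimes\sigma)$ over $f\in\mathcal F$ and unit $\sigma\in\mathbf R^N$ is at most $\sqrt N\sup\|f\|+E\sup|G(f)|$.

We also need some identities for $\beta$. The derivative of $(1+k/z)\log(1+z)$ has the sign of
$$\frac{z(k+z)}{k(1+z)}-\log(1+z).$$
This expression vanishes at zero and has derivative $z(z-k+2)/(k(1+z)^2)$. For $k>2$ it therefore has one positive zero $z$, and $z>k-2$. With $\gamma^2=1/(1+z)$, substitution gives
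$$\sqrt{\beta(k)}=\frac{k+z}{\sqrt{k(1+z)}}=\gamma\sqrt k+\sqrt{\gamma^2-1-\log\gamma^2},\qquad(k-1)\gamma^2<1.\tag{3}$$
For $k=2$, the expression in $\gamma$ tends to $\sqrt{\beta(2)}$ as $\gamma\uparrow1$.

### 5.1 Lower Bound

Put $\xi_r(t)=(e^{r^2t}-1-r^2t)/(e^{r^2}-1-r^2)$ and $\xi_0(t)=t^2$, so that $\xi_r'(1)=k(r)$.

**Theorem 6** *Let $\xi=\xi_r$, or $\xi(t)=t^k$ with an integer $k\ge2$, and write $k=\xi'(1)$. Let $X$ be the centered Gaussian process on the unit sphere of $\mathbf R^N$ with covariance $\xi(\sigma\cdot\sigma')$. Then $E\max X=(\sqrt{\beta(k)}+o(1))\sqrt N$. If $1\le h=o(N)$, then*
$$E\max_{(v_1,\dots,v_h)\in\mathrm{St}(N,h)}\frac1{\sqrt h}\sum_{i=1}^hX(v_i)\ge(\sqrt{\beta(k)}-o(1))\sqrt{hN}.$$

(Proof) For $\xi(t)=t^2$, this follows from the semicircle law and the limit of the largest eigenvalue. Let $k>2$. For $a,b>0$, put
$$\phi(t)=a+b(1-t),\qquad\Delta(t)=\int_0^t\frac{t-s}{\phi(s)^2}\,ds-\xi(t).$$
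Suppose that $\Delta(1)=\Delta'(1)=0$ and $\Delta>0$ on $(0,1)$. Two known results then apply.

- By Chen and Sen (2017, Theorems 1 and 2), $N^{-1/2}E\max X\to\mathcal Q=\frac12\int_0^1(\xi''\phi+1/\phi)\,dt$.
- By Huang and Sellke (2023, Proposition 2.8), for all $\delta,\epsilon>0$ there is $c>0$ such that, with probability tending to one, there are $\lfloor e^{cN}\rfloor$ points with $X(\sigma)\ge(\mathcal Q-\epsilon)\sqrt N$ and pairwise $|\sigma\cdot\sigma'|\le\delta$.

Take $a=(k(1+z))^{-1/2}$ and $b=az$. Direct integration gives $\Delta(1)=\Delta'(1)=0$ and $\mathcal Q=\sqrt{\beta(k)}$. Also $\Delta(0)=\Delta'(0)=0$.

The function $\Delta''$ has the sign of $(\xi'')^{-1/2}-\phi$, which is strictly convex. Thus it has at most two zeros in $(0,1)$, and Rolle's theorem shows that $\Delta$ has none. Since $\Delta''$ is orthogonal to affine functions, its signs are $+,-,+$. Hence $\Delta>0$ on $(0,1)$.

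It remains to make the points exactly orthogonal. Suppose that $v_1,\dots,v_j$ have been chosen, with $j<h$, and let $U$ be their span. If $|P_U\sigma|>\sqrt{8\delta}$, then $\sigma\cdot u>\sqrt{2\delta}$ for some $u$ in a $1/2$-net of the unit sphere of $U$. If $l$ of our points satisfy this for the same $u$, then
$$2\delta l^2<\Big|\sum\sigma\Big|^2\le l+\delta l^2,$$
so $l<1/\delta$. At most $5^h/\delta=e^{o(N)}$ points are excluded in this way.

Take a remaining point $\sigma$, and let $v_{j+1}$ be its normalized projection onto $U^\perp$. Then $|v_{j+1}-\sigma|\le4\sqrt\delta$. By Dudley's bound, the largest change of $X$ over this distance has expectation at most $C\sqrt{N\delta\log(1/\delta)}$. The exceptional event is negligible because $E\max|X|^2=O(N)$. Let $\delta,\epsilon\to0$. (Q.E.D.)

### 5.2 Upper Bound

The following lemma adapts an argument of Talagrand (2003, Section 2.2).

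**Lemma 1** *Let $\nu$ be a probability measure on a compact set. Let $Y(s)$ be a continuous process which is linear in a finite-dimensional standard normal vector, with covariance $c(s,s')$. Suppose that $\iint e^{a|c|}d\nu\,d\nu\le e^l$, where $a>1$ and $l\ge1$. Then*
$$\mathcal Z=\int e^{Y(s)-c(s,s)/2}\,d\nu(s)$$
*satisfies $E[\mathcal Z^{-2}]\le e^{Cl}$, where $C$ depends only on $a$.*

(Proof) We have $E\mathcal Z=1$ and $E\mathcal Z^2\le e^l$. The Paley–Zygmund inequality gives $P(\mathcal Z\ge1/2)\ge e^{-l}/4$.

Differentiate with respect to the normal vector, and split the double integral for $|\nabla\mathcal Z|^2$ according to whether $c\le C_1l$. This gives $|\nabla\mathcal Z|^2\le C_1l\mathcal Z^2+\mathcal Y$, where $\mathcal Y\ge0$ and, for large $C_1$,
$$E\mathcal Y=\iint_{c>C_1l}ce^c\,d\nu\,d\nu\le e^{-l}/32.$$
The set $\mathcal A=\{\mathcal Z\ge1/2,\ \mathcal Y\le1/4\}$ has probability at least $e^{-l}/8$, and $|\nabla\log\mathcal Z|^2\le C_1l+1$ on it.

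Let $d$ be the distance to $\mathcal A$. Since $\log\mathcal Z$ is convex,
$$\mathcal Z^{-2}\le4e^{2d\sqrt{C_1l+1}}\le4e^{4(C_1l+1)+d^2/4}.$$
Finally, $E[e^{d^2/4}]\le1/P(\mathcal A)$ (Maurey, 1991). (Q.E.D.)

In the next theorem $g$ takes values in a Euclidean space of any dimension. The process $G$ is defined on the corresponding vector-valued $L^2(\varphi)$, and expectations of products of derivatives of $g$ include a sum over its components.

**Theorem 7** *For every integer $k\ge2$ and every $\epsilon>0$, there is $\delta>0$ with the following property. If $1\le h\le\delta N$, and $g$ is a polynomial map on $\mathbf R^h$ of degree at most $k$ with $\|g\|=1$, then $X(V)=G(g(V^\top x))$ satisfies*
$$E\max_{V\in\mathrm{St}(N,h)}X(V)\le(\sqrt{\beta(k)}+\epsilon)\sqrt{hN}.$$

(Proof) Put $M=N-h$, $D=Mh$, $D'=h(h-1)/2$ and $u=\sqrt{\beta(k)}+\epsilon/2$. By (3), we can choose $\gamma>0$ with
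$$\rho=(k-1)\gamma^2<1,\qquad u-\gamma\sqrt k>\sqrt{\gamma^2-1-\log\gamma^2}.\tag{4}$$
Small constants $\eta,\tau>0$ are chosen next, and $\delta$ last. The constants in $O(\cdot)$ depend only on $k,\gamma,u$.

Replace $g(y)$ by $(\sqrt{1-\eta^2}\,g(y),\ \eta y/\sqrt h)$. By Jensen's inequality, the new expected maximum is at least $\sqrt{1-\eta^2}$ times the old one. It thus suffices to treat the new process. In the Frobenius metric, its gradient has covariance at least $(\eta^2/h)I$. We shall prove
$$P(\max X>u\sqrt D)<1/2.\tag{5}$$
This implies the theorem, since the mean and the median of the maximum differ by at most one.

*Step 1. The Kac–Rice formula.* The process is smooth and linear in a finite-dimensional normal vector, and its gradient is nondegenerate. It is therefore almost surely a Morse function. Its law is invariant under $O(N)$. Counting local maxima by the Kac–Rice formula (Azaïs & Wschebor, 2009, Chapter 6), we bound the probability in (5) by
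$$\mathrm{vol}(\mathrm{St})\ p_{\nabla X}(0)\ E\big[\det(-\nabla^2X)\,1\{\nabla^2X<0,\ X>u\sqrt D\}\ \big|\ \nabla X=0\big].\tag{6}$$
Here $p_{\nabla X}$ is the density of the gradient, and everything is evaluated at $V=(I_h,0)^\top$.

The volume is $2^{D'/2}\prod_{j=M+1}^N|S^{j-1}|$. Stirling's formula gives $|S^{j-1}|\le\sqrt{2e}\,(2\pi e/j)^{(j-1)/2}$, so
$$\mathrm{vol}(\mathrm{St})\le(2e)^{h/2}\,2^{D'/2}\,(2\pi e/M)^{(D+D')/2}.\tag{7}$$

Write $x=(y,\zeta)\in\mathbf R^h\times\mathbf R^M$. The tangent space is the orthogonal sum of $D'$ vertical directions, which rotate $y$, and the horizontal directions $s=(s_1,\dots,s_h)\in\mathbf R^{M\times h}$.

The horizontal derivatives are $G(\zeta_i\partial_ag)$. Their covariance is $I_M\otimes\Lambda$, where $\Lambda_{ab}=\langle\partial_ag,\partial_bg\rangle$. They are independent of the vertical derivatives. Hence
$$p_{\nabla X}(0)\le(2\pi)^{-D/2}(\det\Lambda)^{-M/2}\,\big(h/(2\pi\eta^2)\big)^{D'/2}.\tag{8}$$

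By Fischer's inequality, the determinant in (6) is at most the product of the determinants of its vertical and horizontal blocks. The trace of the vertical block is $G(\chi)$, where
$$\chi=-\frac12\sum_{a<b}(y_a\partial_b-y_b\partial_a)^2g.$$
The spherical Laplacian has eigenvalues $j(j+h-2)$, $j\le k$, on our polynomials, so $\|\chi\|\le k^2h$. With $t=\tau\sqrt{M/h}$, the vertical determinant is at most
$$t^{-D'}e^{tG(\chi)}.\tag{9}$$

*Step 2. Normalization of the horizontal block.* Put
$$\Gamma=\gamma\Lambda^{-1/2},\qquad S(y)=\Gamma^{1/2}g''(y)\Gamma^{1/2},\qquad\Phi(Q)=E_y[SQS],$$
where $g''$ is the Hessian matrix. We claim that
$$|\langle Q,\Phi Q\rangle|\le\rho|Q|^2\qquad(Q\in\mathbf R^{h\times h}),\tag{10}$$
with the Frobenius inner product.

A polynomial $f$ of degree at most $j$ satisfies $\|\nabla f\|^2\le j\|f\|^2$. Applied to $g$ and to its directional derivatives, this gives
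$$\operatorname{tr}\Lambda\le k,\qquad E_y[(g'')^2]\le(k-1)\Lambda.$$
Consequently $E_y[\Gamma(g'')^2\Gamma]\le\rho I$.

The map $\Phi$ is similar to $Q\mapsto E_y[\Gamma g''Qg''\Gamma]$. By the Cauchy–Schwarz inequality, the latter multiplies the operator norm of $Q$ by at most $\rho$. All eigenvalues of $\Phi$ thus have modulus at most $\rho$. Since $\Phi$ is self-adjoint, (10) follows. In particular,
$$\omega=\langle I,\Phi I\rangle=E_y|S|^2\le h.$$

Let $\mathcal H(s)$ be $M^{-1/2}$ times the horizontal block of $-\nabla^2X$, evaluated at $s\Gamma^{1/2}$. The horizontal determinant is
$$M^{D/2}(\det\Gamma)^{-M}\det\mathcal H.\tag{11}$$
At a critical point, the Hessian in a horizontal direction $s$ can be computed along the curve with blocks $(I-\lambda^2s^\top s)^{1/2}$ and $\lambda s$. This gives
$$\mathcal H(s)=\operatorname{tr}(\mathcal B\,s^\top s)-Z(s),$$
where
$$Z(s)=\frac1{\sqrt M}\,G\Big(\sum_{a,b}\Big\{(s_a\cdot\zeta)(s_b\cdot\zeta)-(s_a\cdot s_b)\frac{|\zeta|^2}M\Big\}S_{ab}\Big).$$
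The matrix $\mathcal B$ is $M^{-1/2}\Gamma^{1/2}\mathcal B_0\Gamma^{1/2}$, where $\mathcal B_0$ is the symmetric part of the matrix with entries $G(y_a\partial_bg-M^{-1}|\zeta|^2\partial_a\partial_bg)$.

The polynomials in braces are harmonic quadratics. They are orthogonal to radial and linear functions of $\zeta$. Hence $Z$ is independent of $(X,\nabla X,\mathcal B,G(\chi))$.

For each $v\in\mathbf R^h$ we have $\sum_iZ(e_iv^\top)=0$, where $e_i$ is the standard basis of $\mathbf R^M$. Thus $\mathcal H>0$ implies $\mathcal B>0$. Moreover, $M\operatorname{tr}\mathcal B=\sqrt M\,G(\psi)$, where
$$\psi=\sum_{a,b}\Gamma_{ab}(y_a-\partial_a)\partial_bg-(M^{-1}|\zeta|^2-1)\operatorname{tr}S.$$
Gaussian integration by parts gives
$$\begin{aligned}\langle\psi,g\rangle&=\operatorname{tr}(\Gamma\Lambda)\le\gamma\sqrt{hk},\\ \|\psi\|^2&=\operatorname{tr}(\Gamma\Lambda\Gamma)+\omega+\frac2M\|\operatorname{tr}S\|^2\le\gamma^2h+\omega+\frac{2h^2}M.\end{aligned}\tag{12}$$

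*Step 3. The horizontal determinant.* Let $s$ have independent $N(0,1-\tau)$ entries. The event
$$(1-2\tau)MI\le s^\top s\le MI$$
has probability at least $1/2$ when $\delta$ is small. Let $\nu$ be the law of $s$ conditioned on it.

By Wick's formula, the covariance of $Z/2$ is
$$c(s,s')=\frac{\langle Q,\Phi Q\rangle}{2M}-\frac{\langle\operatorname{tr}(Ss^\top s),\operatorname{tr}(Ss'^\top s')\rangle}{2M^2},\qquad Q=s^\top s'.$$
On the support of $\nu$, the last term has modulus at most $\omega h/2\le h^2$. By (10),
$$|c(s,s')|\le\frac{\rho|Q|^2}{2M}+h^2,\qquad c(s,s)=\frac{M\omega}2+O(\tau D+h^2).$$

Fix $1<a<1/\rho$. For $s$ in the support and an unconditioned $s'$, the matrix $Q$ is Gaussian with covariance at most $MI$. Hence
$$\iint e^{a|c|}d\nu\,d\nu\le2e^{ah^2}(1-a\rho)^{-h^2/2}.$$
Lemma 1, with $Y=Z/2$, gives $E[\mathcal Z^{-2}]\le e^{O(h^2)}$.

Suppose $\mathcal H>0$. Restrict the integral $(\det\mathcal H)^{-1/2}=(2\pi)^{-D/2}\int e^{-\mathcal H(s)/2}ds$ to the support of $\nu$. There $\operatorname{tr}(\mathcal Bs^\top s)\le M\operatorname{tr}\mathcal B$ and $|s|^2\ge(1-2\tau)D$, so
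$$(\det\mathcal H)^{-1/2}\ge\frac12\exp\Big\{\frac D2-\frac M2\operatorname{tr}\mathcal B-O(\tau D)\Big\}\int e^{Z/2}d\nu.$$
It follows that
$$\det\mathcal H\le\mathcal Z^{-2}\exp\Big\{\sqrt M\,G(\psi)-D-\frac{M\omega}2+O(\tau D+h^2)\Big\}.\tag{13}$$

*Step 4. Combination of the bounds.* Insert (7), (8), (9), (11) and (13) into (6). The factors involving $D'$ multiply to $(2eh^2/(M\eta\tau)^2)^{D'/2}$, which is at most one for small $\delta$. Also $(\det\Lambda)^{-M/2}(\det\Gamma)^{-M}=\gamma^{-D}$. The variable $\mathcal Z$ is independent of the remaining ones.

Bound the indicator by $e^{b(X-u\sqrt D)}$, where $b=(u-\gamma\sqrt k)\sqrt D$. Conditioning on $\nabla X=0$ preserves zero means and does not increase variances. The logarithm of (6) is therefore at most
$$-\frac D2(1+\log\gamma^2)-\frac{M\omega}2-bu\sqrt D+\frac12\|\sqrt M\psi+bg+t\chi\|^2+O(\tau D+h^2).$$
Since $\|t\chi\|\le k^2\tau\sqrt D$, the term $t\chi$ changes this by $O(\tau D)$. By (12), the terms containing $\omega$ cancel. We are left with
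$$\frac D2\big\{\gamma^2-1-\log\gamma^2-(u-\gamma\sqrt k)^2\big\}+O(\tau D+h^2).$$
The expression in braces is negative by (4). Taking $\tau$ and then $\delta$ small proves (5). (Q.E.D.)

## 6 Proof of the Main Theorems

The symmetry was proved in Theorem 5. It remains to evaluate $E[\Psi^2]$. The constants in this section do not depend on $N$ or $h$.

### 6.1 Proof of Theorem 1

By Theorem 3, $2\mu=\dim L+E[\Psi'^2]$. Here $\dim L=H_0N+H_0-1$, and $\Psi'$ is the supremum of $G$ on the unit ball of $T'$. By concentration, it suffices to show
$$E\Psi'=(\sqrt{\beta(k(r))}+o(1))\sqrt{hN}.\tag{14}$$

For $b=(u,v)$ we have $\ell_b=\ell_u(x')\,e^{v\cdot x''-|v|^2/2}$, where $u$ is identified with $(u,0)$. Decompose each function as $g=g^{(0)}+g^{(1)}+g^{(2)}$, according to whether the Hermite degree in $x''$ is zero, one, or at least two. The projection $\Pi$ respects this decomposition and leaves the last part unchanged. Moreover,
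$$\langle\ell_b^{(2)},\ell_{b'}^{(2)}\rangle=\langle\ell_u,\ell_{u'}\rangle\,(e^{v\cdot v'}-1-v\cdot v')\ge0.\tag{15}$$
Put $X(u,t,\sigma)=G(\ell_b^{(2)})/\|\ell_b^{(2)}\|$ for $b=(u,t\sigma)$ with $|\sigma|=1$, extended continuously to $t=0$. For fixed $(u,t)$, its covariance is $\xi_t(\sigma\cdot\sigma')$.

Firstly, we prove the lower bound. Let $m_j$ be a true mean of least norm, and take $b_i=(m_j,rv_i)$ with orthonormal $v_i$. Then $\Pi\ell_{b_i}=\ell_{b_i}^{(2)}$, and these functions are orthogonal by (15). Thus $\Psi'\ge h^{-1/2}\sum_iX(m_j,r,v_i)$, and Theorem 6 applies.

Secondly, we prove the upper bound. By continuity, it suffices to consider $g=\sum_{i\le h}a_i\kappa_{b_i}$ with $a_i\ge0$ and $\|g\|\le1$. Write $b_i=(u_i,v_i)$, and put
$$\vartheta_i=\delta(u_i)^2/\delta(b_i)^2,\qquad c_i=a_i\|\kappa_{b_i}^{(2)}\|.$$
Since $\delta(b)^2=\delta(u)^2+|v|^2$, the norm $\|\kappa_{b_i}^{(2)}\|$ is comparable to $1-\vartheta_i$. Pairing $g$ with $Q_1$ in (1), and using (15), we obtain
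$$\sum a_i\vartheta_i\le C,\qquad\sum c_i^2\le1,\qquad\text{and hence}\quad\sum a_i\le C\sqrt h.\tag{16}$$

*Degree zero.* We have $g^{(0)}=\sum a_i\vartheta_i\kappa_{u_i}$, omitting terms with $\vartheta_i=0$. The family $\{\kappa_u\}$ has polynomial covering numbers and does not depend on $N$. By (16), $E\sup G(g^{(0)})\le C$.

*Degree one.* Let $\Pi'$ be the projection onto the orthogonal complement of the $\ell_{m_j}$. The family $\mathcal F=\{\Pi'\ell_u/\delta(u)\}$ is likewise bounded, has polynomial covering numbers, and does not depend on $N$. Each $\kappa_b^{(1)}$ has the form $\lambda f(x')\,\sigma\cdot x''$, where $f\in\mathcal F$, $|\sigma|=1$ and $0\le\lambda\le1$.

Choose a finite-dimensional subspace within distance $\epsilon$ of every element of $\mathcal F$. The projection of $g^{(1)}$ onto its tensor product with $\mathbf R^{N-J}$ has norm at most one, and contributes at most $C_\epsilon\sqrt N$. Chevet's inequality and (16) bound the remainder. Thus
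$$E\sup G(g^{(1)})\le C_\epsilon\sqrt N+C\sqrt h\,(\epsilon\sqrt N+C).$$

*Higher degrees.* The unit vector defining $X(u,t,\sigma)$ is Lipschitz in $(u,t,\sigma)$, uniformly in $N$. Apply Theorem 6 and concentration at the points of a finite net of pairs $(u,t)$, and Dudley's bound between them. Refining the net, we find that, simultaneously for all $(u,t,\sigma)$,
$$X(u,t,\sigma)\le\sqrt{\beta(k(t))N}+\Xi,\qquad\Xi\ge0,\quad E\Xi=o(\sqrt N).$$

Now $G(g^{(2)})$ is the sum of $c_i$ times the value of $X$ at $b_i$. By (16), the indices with $\delta(u_i)>\epsilon$ satisfy $\sum c_i\le C/\epsilon^2$. For the other indices, $|v_i|^2\le r^2+2A\epsilon$ and $\sum c_i\le\sqrt h$. Hence
$$E\sup G(g^{(2)})\le C_\epsilon\sqrt N+\Big\{\beta\big(k(\sqrt{r^2+2A\epsilon})\big)^{1/2}+o(1)\Big\}\sqrt{hN}.$$

If $h\to\infty$, add the three bounds, divide by $\sqrt{hN}$, and let $N\to\infty$ and then $\epsilon\to0$. This gives (14). If $q=\varphi$, take $J=0$. Then $g^{(0)}=g^{(1)}=0$ and every $\delta(u_i)$ vanishes. The terms $C_\epsilon\sqrt N$ are absent, so (14) holds without the assumption $h\to\infty$. (Q.E.D.)

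### 6.2 Proof of Theorem 2

The size condition implies $H=o(N)$ and $\dim L=H_0N+o(hN)$. Let $\chi_L$ be the norm of the restriction of $G$ to $L$, so that $E[\chi_L^2]=\dim L$. By Theorem 4 and the Cauchy–Schwarz inequality,
$$\Psi^2\le\chi_L^2+\Theta^2,\qquad\Theta=\sup_{\tilde g\in\mathcal G}\max_VG(\tilde g(x',V^\top x'')).$$

Expansion in Hermite polynomials of $x'$ turns each $\tilde g$ into a vector-valued polynomial on $\mathbf R^h$. Theorem 7 therefore applies uniformly in $\tilde g$. An $\epsilon$-net of $\mathcal G$ has $e^{o(hN)}$ elements. By concentration, the expected maximum over this net and over $V$ is at most $(\sqrt{\beta(k)}+o(1))\sqrt{hN}$.

The Hermite expansion also gives
$$\|\tilde g(x',V^\top x'')-\tilde g(x',V'^\top x'')\|\le k\|V-V'\|_{\rm op},$$
and the set of frames has covering numbers at most $(C/t)^{hN}$ in the operator norm. Thus the errors made by replacing $\tilde g$ by a nearest net point have norm at most $\epsilon$ and covering numbers at most $(C/t)^{ChN}$. By Dudley's bound, they contribute at most $C\epsilon\sqrt{hN\log(1/\epsilon)}$. Letting $\epsilon\to0$ and using concentration, we obtain
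$$E[\Theta^2]\le(\beta(k)+o(1))hN.$$

Under (C.3), $T$ contains $l+a\sum_i\mathrm{He}_k(v_i\cdot x'')$ for all $l\in L$, $a\ge0$ and orthonormal $v_i$. The Hermite terms are orthonormal and orthogonal to $L$. Hence
$$\Psi^2\ge\chi_L^2+\Big(\max_V\frac1{\sqrt h}\sum_iG(\mathrm{He}_k(v_i\cdot x''))\Big)_+^2.$$
The process $G(\mathrm{He}_k(\sigma\cdot x''))$ has covariance $(\sigma\cdot\sigma')^k$. Theorem 6 and Jensen's inequality give the matching lower bound. (Q.E.D.)

## 7 Discussion

### 7.1 Model Selection and Bayes Estimation

**Corollary 1** *Under the assumptions of Theorem 1, twice the log-likelihood ratio of $H$ against $H_0$ components converges in law, as $n\to\infty$, to a variable $Y_N$. As $N\to\infty$, $Y_N/(hN)\to\beta(k(r))$ in probability. In this order of limits, AIC prefers $H$ to $H_0$ with probability tending to one.*

(Proof) The proof of Theorem 5 applies jointly to the two models, and the smaller one has tangent cone $L$. Thus $Y_N=\Psi'^2$, and the limit follows from (14) and concentration. The difference of the AIC penalties is $2h(N+1)$, whereas $\beta(k(r))>2$. (Q.E.D.)

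The critical penalty per parameter in this comparison is therefore $\beta(k(r))$. Since $\beta(k(r))\to\infty$ as $A\to\infty$, Theorem 1 also supports the conjecture of Watanabe (2004) that removing compactness moves the two errors further apart.

For a positive continuous prior, the Bayes learning coefficient of the mixture satisfies $2\lambda\le H_0N+H-1$ (Yamazaki & Watanabe, 2003). A redundant component thus adds at most $1/2$ to $\lambda$, but about $\beta(k(r))N/2$ to $\mu$. In particular, $\mu/\lambda\to\infty$ when $h\to\infty$ and $h=o(N)$.

### 7.2 Sigmoidal Networks

For sigmoidal networks we obtain only a bound on the training error.

**Corollary 2** *Let $f=\sum_{i\le H}a_i\tanh(b_i\cdot x)$, with $|a_i|,|b_i|\le A$ and with standard normal inputs and noise. Suppose that the true function has $H_0$ nonzero units with interior parameters and linearly independent weights $b_i$. If $h\ge2$ and $H^2=o(hN)$, then*
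$$\liminf_{n\to\infty}\{-2nE_t(n)\}\ge H_0N+(\beta(3)-o(1))(h-1)N.$$

(Proof) Define $L$ as for polynomial networks. Every element of $L$ plus a linear combination of $h$ units is the initial velocity of a curve in the model. Apply the central limit theorem and Fatou's lemma to finitely many such curves, and then enlarge the finite set. The left side is thus at least $E\sup\{2G(g)-\|g\|^2\}$, taken over the closure of these velocities.

In this closure, one unit with a small weight supplies an arbitrary linear function. Since $\tanh t=t-t^3/3+O(t^5)$, the other $h-1$ units then supply $\mathrm{He}_3(v_i\cdot x)$. The lower bound of Section 6.2 applies. (Q.E.D.)

The exact coefficient of these networks remains open. Colliding units produce polynomials of higher degree, and Theorem 7 does not give a matching bound.

### 7.3 Range of Validity

Some restriction on $h$ is necessary in Theorem 1. Pairing with $Q_1+Q_2$ in (1) gives $\sum a_i\le C\sqrt N$ on the unit ball of $T'$, and the estimates of Section 6.1 give $E\sup_{\mathcal K}|G|\le C\sqrt N$. Hence $\mu\le CN^2$ for every $H$, and the formula fails when $h/N\to\infty$. We have not determined $\mu$ when $h$ is proportional to $N$. Nor have we treated unknown covariance matrices, or a limit in which $n$ and $N$ grow together.

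## 8 Conclusion

We have calculated the leading term of the maximum likelihood learning coefficient in high-dimensional normal mixtures and polynomial networks, under the conditions of Theorems 1 and 2. In both families, the symmetric errors are governed by the same function $\beta$. Where the formula is attained, a redundant parameter costs $\beta(k)\ge2$ times as much as a parameter of a regular model.
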